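# Distance Estimation Between Unknown Matrices: Near-Optimal Query Complexity for Every Family of Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two unknown arrays $\mathbf A$ and $\mathbf B$, with $N$ entries each, differ in $D$ positions. A known family of *windows* covers the positions, and a query returns the sum of chosen entries of one array inside one window. Bishnu, Ghosh and Mishra showed that estimating $D$ takes $\widetilde\Theta(n/\sqrt D)$ queries when the windows are the rows and columns of an $n\times n$ matrix. We determine the query complexity for every family of windows, up to polylogarithmic factors.

Let $1/\kappa(D)$ be the largest $p$ such that some random subset of a window contains each position with probability at most $1/D$, and meets each set of $D$ positions with probability at least $p$. We give a $(1\pm\epsilon)$-approximation algorithm for real arrays that makes $O(\epsilon^{-3}\kappa(D)\log^5N)$ queries. Conversely, a factor-two gap at distance $D$ requires $\Omega(\kappa(D))$ bits of answers. This holds for two unknown binary arrays, even if a query may compute an arbitrary function of one array inside one window. For real arrays, $\Omega(\kappa(D)/\log N)$ queries are needed even if one array is known and queries have real coefficients.

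We obtain bounds for slice queries to tensors of any fixed order, tight up to polylogarithmic factors. We also exhibit windows for which estimation takes $N^{\Omega(1)}$ queries, although detecting a difference takes $O(1)$ queries, and estimation on binary arrays takes $O(\log N)$ queries once one array is known.

## 1 Introduction

Estimating the Hamming distance between two large objects is cheap when a measurement may involve all their entries: polylogarithmically many random linear measurements suffice [KOR00]. Often a measurement can involve only one part of an object, such as a row of a matrix, a slice of a tensor or a patch of an image. Bishnu, Ghosh and Mishra [BGM21] studied rows and columns. They estimate the distance $D$ between two $n\times n$ matrices with $\widetilde O(n/\sqrt D)$ inner product queries, and they show that $\Omega(n/\sqrt D)$ queries are needed just to detect the difference.

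Their algorithm is tailored to two directions. A mismatch that is hard to count through its row is counted through its column. This leaves open which property of the accessible parts governs the cost in general, and whether estimation is always as cheap as detection. We show that the value of one linear program governs the cost, and that this value can be exponentially larger than the cost of detection.

**Notations.** The positions form a set $U$ of size $N\ge2$. For matrices, $U=[n]\times[n]$. Given $\mathbf A,\mathbf B\in\mathbb R^U$, we write $\mathrm{NEQ}=\{x:\mathbf A(x)\ne\mathbf B(x)\}$ and $D=|\mathrm{NEQ}|$. The indicator vector of $S\subseteq U$ is $\mathbf 1_S$, and $w(S)=\sum_{x\in S}w(x)$. The notations $\widetilde O$ and $\widetilde\Theta$ hide factors polynomial in $\log N$ and $1/\epsilon$. Other hidden constants are absolute unless indicated. Algorithms are randomized and adaptive. We count queries only, and make no claim about running time.

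### 1.1 Query oracles, problem statements and our results

**Definition 1.1 (Windows).** A *family of windows* is any collection of subsets of $U$ whose union is $U$. A set is *allowed* if it is contained in a window. The family of allowed sets is denoted by $\mathcal F$.

Each of the following queries is addressed to one of the two arrays. We describe it for $\mathbf A$.

- **Inner Product (IP).** Given $F\in\mathcal F$, it returns $\langle\mathbf A,\mathbf 1_F\rangle$. For rows and columns this is the oracle of [BGM21].
- **Real Inner Product (IP$_{\mathbb R}$).** Given $\mathbf v\in\mathbb R^U$ whose support is allowed, it returns $\langle\mathbf A,\mathbf v\rangle$.
- **Local Bit (LB).** Given $F\in\mathcal F$ and any Boolean function $\varphi$, it returns $\varphi(\mathbf A|_F)$. We use this oracle for binary arrays only.

**Remark 1.** On binary arrays, a query whose answer has $r$ bits and depends on one array inside one window can be simulated by $r$ LB queries. In particular, an IP query costs $\lceil\log_2(N+1)\rceil$ LB queries.

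Besides estimation, we consider the problem $\mathrm{Gap}(a,b)$. It asks for the answer *near* if $D\le a$ and *far* if $D\ge b$, with success probability at least $2/3$.

**Definition 1.2 (Thin hitting number).** For integers $1\le a\le b\le N$, let $1/\kappa(a,b)$ be the largest $p$ for which some distribution on $\mathcal F$ satisfies

$$\mathbb P(x\in F)\le\frac1a\quad\text{for all }x\in U,\qquad\mathbb P(F\cap X\ne\emptyset)\ge p\quad\text{for all }X\subseteq U\text{ with }|X|=b.$$

We put $\kappa(D)=\kappa(D,D)$ and $\kappa(0)=\kappa(1)$.

This is a linear program in the distribution. A uniformly random singleton shows that $1\le\kappa(a,b)\le N/b$. For $a=1$ the first constraint is vacuous, so $\kappa(1,D)$ measures how hard it is to hit a set of $D$ mismatches. We call it the *detection number*.

**Our results.** The next two theorems hold for every family of windows.

**Theorem 1.3 (Main result: estimating the distance).**

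1. There is an algorithm with IP access to $\mathbf A,\mathbf B\in\mathbb R^U$ that is given $\epsilon\in(0,1)$ but not $D$. With probability at least $1-1/N$, it returns a $(1\pm\epsilon)$-approximation to $D$ and makes $O(\epsilon^{-3}\kappa(D)\log^5N)$ queries. For binary arrays, LB queries that compute parities can replace the IP queries.
2. For $1\le T\le N/2$, solving $\mathrm{Gap}(T,2T)$ on two unknown binary arrays requires $\Omega(\kappa(T))$ LB queries, and hence $\Omega(\kappa(T)/\log N)$ IP queries.

Thus, on binary arrays, no local function is more useful than parity by more than a polylogarithmic factor. The characterization extends to all larger gaps.

**Theorem 1.4 (All gaps).** Let $a\ge1$ and $2a\le b\le N$.

1. $\mathrm{Gap}(a,b)$ can be solved on real arrays with $O(\kappa(a,b)\log^3N)$ IP queries.
2. On two unknown binary arrays it requires $\Omega(\kappa(a,b))$ LB queries.
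3. On real arrays it requires $\Omega(\kappa(a,b)/\log N)$ IP$_{\mathbb R}$ queries, even if $\mathbf A=\mathbf 0$ is known.

Both lower bounds hold even if far inputs are promised to satisfy $D\le2b$.

**Remark 2.** The last promise makes the lower bounds apply to estimators whose cost depends on $D$. Suppose that a $(1\pm\frac14)$-estimator uses at most $q$ queries whenever $2T\le D\le4T$. Stop it after $q$ queries, and answer near if it has not finished. This solves $\mathrm{Gap}(T,2T)$ under the promise.

| Arrays | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| Binary, both unknown | LB | $\widetilde O(\kappa)$ | $\Omega(\kappa)$ |
| Binary, both unknown | IP | $\widetilde O(\kappa)$ | $\Omega(\kappa/\log N)$ |
| Real, one or both unknown | IP or IP$_{\mathbb R}$ | $\widetilde O(\kappa)$ | $\Omega(\kappa/\log N)$ |

*Table 1. Estimating the distance for an arbitrary family of windows. Here $\kappa=\kappa(D)$.*

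The next result explains why estimation and detection cost the same in [BGM21]: each entry lies in only two windows.

**Theorem 1.5 (Bounded overlap and tensors).**

1. If each position lies in at most $\Delta$ windows, then $\kappa(1,D)\le\kappa(D)\le\max\{16\kappa(1,D),4\Delta\}$ for $1\le D\le N$.
2. Let $U=[n]^k$, and let $\mathcal J$ be a nonempty family of subsets of $[k]$. Let the windows be all slices obtained by fixing the coordinates in some $J\in\mathcal J$. Then, for $1\le D\le N$,
$$\kappa(D)=\Theta_k\Big(\max_{d}\ \min_{J\in\mathcal J}\ \prod_{i\in J}\frac n{d_i}\Big),$$
where $d$ ranges over the points of the real cube $[1,n]^k$ with $\prod_id_i=D$.

When $\mathcal J$ consists of all $j$-element sets, this gives $(n^k/D)^{j/k}$. The case $k=2$, $j=1$ recovers the bound of [BGM21].

In general, neither the detection number nor the binary problem with one known array captures the cost.

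**Theorem 1.6 (Two separations).** Let $U=\{0,1\}^m$, with $m$ sufficiently large, and let the windows be the Hamming balls of radius $m/4$. There is a value $T$ for which the following hold.

1. $\mathrm{Gap}(T,2T)$ on two unknown binary arrays requires $N^{\Omega(1)}$ IP queries.
2. $O(1)$ IP queries distinguish $D=0$ from $D\ge T$.
3. If both arrays are binary and $\mathbf A$ is known, then $O(\log N)$ IP queries solve $\mathrm{Gap}(T,2T)$.

### 1.2 Related work

The closest work is [BGM21], whose bucketing scheme resembles the average degree estimator of Goldreich and Ron [GR08]. Other linear query models for matrices are studied in [SWYZ19, RWZ20].

Counting by testing random sets for emptiness goes back to Stockmeyer [Sto85]. Ron and Tsur [RT16] studied restricted query sets, mainly intervals, and suggested investigating other families. Near-optimal bounds are known for independent set oracles in graphs and hypergraphs [BHRRS18, CLW20, DLM22], and these already show that counting can be harder than detection. Censor-Hillel, Even and Vassilevska Williams [CEV25] count hyperedges using queries of small measure, a condition similar to our first constraint.

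These works analyze particular query families and particular oracles. We know of no earlier bound that is tight for all families of windows. Our theorems do not subsume their results on interval and independent set oracles, whose query sets are not closed under taking subsets.

We borrow several tools. The algorithm uses the local simulation of greedy matching due to Nguyen and Onak [NO08], as analyzed by Behnezhad [Beh21] following Yoshida, Yamamoto and Ito [YYI09]. The binary lower bound uses the Hellinger distance methods of Bar-Yossef, Jayram, Kumar and Sivakumar [BJKS04]. The real lower bound uses a union bound in the style of sample compression [LW86]. Theorem 1.6 uses the small-error polynomial for OR from [KLS96, BCWZ99]. The two new steps are a reduction from counting to a sparse matching problem, and the extraction of a thin hitting distribution from an arbitrary algorithm.

**Organization of the paper.** Section 2 estimates the distance with respect to a guess, and Section 3 deduces the upper bounds. Section 4 contains the lower bounds. Section 5 proves Theorems 1.5 and 1.6. Standard probabilistic facts are collected in Appendix A.

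## 2 Distance with respect to a guess

In this section the algorithm accesses $X=\mathrm{NEQ}$ through *emptiness queries*, which report whether an allowed set meets $X$.

**Lemma 2.1 (Estimating the distance up to a threshold).** Let $1\le a\le b\le N$ and $1/(16N)\le\epsilon\le1/10$. There is an algorithm that returns $\widehat d$ satisfying
$$\big|\widehat d-\min\{D,b\}\big|\le2\epsilon b$$
with probability at least $0.98$. Its expected number of emptiness queries is $O\big(\epsilon^{-3}\kappa(a,b)(1+D/a)\log^2N\big)$.

### 2.1 Technical preliminaries

**Observation 2.2 (Simulating an emptiness query).** An emptiness query can be simulated with error probability at most $2^{-r}$ by $2r$ IP queries. For binary arrays, $2r$ parity queries suffice.

*Proof.* Choose a uniformly random $G\subseteq F$ and compare the sums of $\mathbf A$ and $\mathbf B$ over $G$. They agree if $F\cap X=\emptyset$. Otherwise fix $x\in F\cap X$. For each choice of $G\setminus\{x\}$, at most one of the two choices for $x$ makes them agree. The same holds modulo two for binary arrays. Repeat $r$ times. ∎

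Definition 1.2 concerns sets of size $b$ only. We also need to hit smaller sets.

**Lemma 2.3 (Hitting small sets).** For $1\le a\le b\le N$, there is a distribution on $\mathcal F$ with $\mathbb P(x\in F)\le1/a$ for all $x$, and
$$\mathbb P(F\cap Y\ne\emptyset)\ge\frac{|Y|}{4b\,\kappa(a,b)}\qquad\text{whenever }|Y|\le b.$$

*Proof.* Let $\mu$ be an optimal distribution. Put $p=1/\kappa(a,b)$ and $f(Y)=\mathbb P_\mu(F\cap Y\ne\emptyset)$. The function $f$ is monotone and subadditive. Let $Z$ be maximal under inclusion among the sets with $|Z|<b$ and $f(Z)\le p|Z|/(2b)$. The empty set is one such set.

Suppose that a nonempty set $Y$, disjoint from $Z$, has $|Y|\le b$ and $f(Y)\le p|Y|/(2b)$. Then $f(Y\cup Z)\le p|Y\cup Z|/(2b)<p$. This forces $|Y\cup Z|<b$, contrary to maximality. So $f(Y)\ge p|Y|/(2b)$ for every $Y\subseteq U\setminus Z$ of size at most $b$.

With probability $1/2$, draw $F$ from $\mu$. Otherwise choose each singleton of $Z$ with probability $1/b$, and $\emptyset$ with the remaining probability. All marginals are at most $1/a$. A set $Y$ with $|Y|\le b$ is hit with probability at least
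$$\frac{p|Y\setminus Z|}{4b}+\frac{|Y\cap Z|}{2b}\ge\frac{p|Y|}{4b}.\qquad∎$$

**Corollary 2.4.**

1. If $a\le b$ and $2b\le N$, then $\kappa(a,b)\le8\kappa(a,2b)$.
2. If $1\le D\le T\le N$, then $\kappa(T)\le2\kappa(D)$.

*Proof.* The first part follows from Lemma 2.3 applied with $2b$. For the second, intersect an optimal random set for $\kappa(D)$ with an independent set $S$ that contains each position independently with probability $D/T$. The marginals become at most $1/T$. If $|X|=T$, then $|S\cap X|\ge D$ with probability at least $1/2$, by Fact A.1. ∎

**Local simulation of greedy matching.** Order the edges of a graph by a permutation $\pi$. The greedy matching takes each edge in turn if both its endpoints are still free. The following procedures from [Beh21] decide whether a vertex is matched.

- $\mathrm{VO}(v)$ scans the edges $e=\{v,u\}$ at $v$ in increasing order. It returns true as soon as $\mathrm{EO}(e,u)$ does, and false if none does.
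- $\mathrm{EO}(e,u)$ returns its stored answer if it has one. Otherwise it scans the edges $e'=\{u,u'\}$ that precede $e$, in increasing order. It returns false as soon as $\mathrm{EO}(e',u')$ returns true, and true if none does.

Let $\mathrm{calls}(v,\pi)$ be the number of calls to EO made during $\mathrm{VO}(v)$, including calls answered from storage.

**Proposition 2.5 ([Beh21, Observation 3.4 and Theorem 3.5]).** $\mathrm{VO}(v)$ returns true exactly when $v$ is matched. For every graph $(V,E)$ and uniformly random $\pi$,
$$\sum_{v\in V}\mathbb E_\pi[\mathrm{calls}(v,\pi)]=O(|E|\log|V|).$$

**Overview of the algorithm.** Sampling a few sets and rescaling their mismatch counts need not work, because rare sets may carry almost all of the expectation. Instead we draw many sets, and let each be responsible for at most one mismatch. This is a matching between mismatches and sets.

The hitting constraint makes every maximal matching cover almost all mismatches. The constraint on marginals makes the graph sparse. We can therefore estimate the number of matched sets by sampling, while exploring very little of the graph.

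### 2.2 Proof of Lemma 2.1

Write $\kappa=\kappa(a,b)$, and set
$$M=\lceil192\kappa b/\epsilon\rceil,\qquad s=\lceil100M/(\epsilon^2b)\rceil=O(\kappa/\epsilon^3).$$
Since $\kappa b\le N$, we have $M=O(N^2)$. The algorithm has three steps.

1. Draw $F_1,\dots,F_M$ independently from the distribution of Lemma 2.3. Order all pairs $(x,i)$ with $x\in F_i$ uniformly at random. This step makes no queries.
2. Let $G$ be the bipartite graph on $X\sqcup[M]$ whose edges are the pairs $(x,i)$ with $x\in F_i\cap X$, in the induced order. Draw $s$ independent uniform vertices of $[M]$, and run VO on each.
3. Let $Z$ be $M/s$ times the number of true answers. Return $\widehat d=\min\{Z,b\}$.

**The matching is large.** Let $m$ be the size of the greedy matching, and fix $X_0\subseteq X$ of size $\min\{D,b\}$. If $Y\subseteq X_0$ and $|Y|>\epsilon b$, then the number of neighbors of $Y$ is binomial with mean at least $M\epsilon/(4\kappa)\ge48b$. By Fact A.1, it is at most $b$ with probability at most $e^{-6b}$. Hence, except with probability $2^be^{-6b}<0.01$, every such $Y$ has more than $b$ neighbors.

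Assume this event. If $m<|X_0|-\epsilon b$, then the unmatched part of $X_0$ is such a set $Y$. All its neighbors are matched, because the matching is maximal. This gives $m>b$, a contradiction. Therefore
$$\min\{D,b\}-\epsilon b\le m\le D.\tag{1}$$

**The estimate is accurate.** Given step 1, $Z$ has mean $m$ and variance at most $Mm/s\le\epsilon^2bm/100$. By Chebyshev's inequality, $|Z-m|\le\epsilon\sqrt{bm}$ with probability at least $0.99$. If $m\le b$, this and (1) give the required error bound. If $m>b$, then $D>b$ and $Z\ge(1-\epsilon)m>(1-\epsilon)b$, which gives it again.

**Query complexity.** The procedures access $G$ only by asking for the next edge at a vertex. At a vertex $x\in X$ this needs no query, since the algorithm knows which $F_i$ contain $x$.

At a vertex $i\in[M]$, sort the unscanned elements of $F_i$ in the order of their pairs. Binary search over the initial segments finds the first element in $X$, or shows that there is none, with $O(\log N)$ emptiness queries. These segments are subsets of $F_i$, so they are allowed.

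Each request for a next edge either starts a call to EO or ends a scan. Thus $\mathrm{VO}(v)$ makes at most $2\,\mathrm{calls}(v,\pi)+1$ requests. The bound on marginals gives $\mathbb E|E(G)|\le MD/a$. By Proposition 2.5, a uniform vertex of $[M]$ causes $O((D/a)\log N)$ calls in expectation. Summing over the $s$ samples proves the lemma. ∎

## 3 Distance without a guess

*Proof of Theorem 1.4(1).* Run Lemma 2.1 with $\epsilon=1/10$. Answer far if it uses more than $100$ times the bound on its expected cost that holds for $D\le a$. Otherwise answer far exactly when $\widehat d>3b/4$.

A correct estimate is at most $0.7b$ on near inputs and at least $0.8b$ on far inputs. So the success probability is at least $0.97$. Now apply Observation 2.2 with $r=O(\log N)$. ∎

*Proof of Theorem 1.3(1).* If $\epsilon<1/N$, read both arrays with singleton queries. Assume from now on that $\epsilon\ge1/N$.

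Suppose that $D\le T$. Run Lemma 2.1 with $a=b=T$ and accuracy $\epsilon/16$, stopping it at $100$ times the bound on its expected cost. The median of $O(\log N)$ independent runs is a number $\widehat d_T$ with $|\widehat d_T-D|\le\epsilon T/8$, except with probability $N^{-4}$. This takes $O(\epsilon^{-3}\kappa(T)\log^3N)$ emptiness queries.

Start with $T=N$, and proceed as follows.

- If $\widehat d_T\ge T/4$, return $\widehat d_T$. Here $D\ge T/8$, so the error is at most $\epsilon D$.
- Otherwise $D<3T/8$. Replace $T$ by $\lfloor T/2\rfloor$, which preserves $D\le T$. Return $0$ if the new value is $0$.

When all the medians are accurate, the algorithm uses $O(\log N)$ guesses, each at least $\max\{D,1\}$. By Corollary 2.4(2), each satisfies $\kappa(T)\le2\kappa(D)$. The total is $O(\epsilon^{-3}\kappa(D)\log^4N)$ emptiness queries, which is polynomial in $N$. Observation 2.2 with $r=O(\log N)$ completes the proof. ∎

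## 4 Lower bound results

Both lower bounds turn an algorithm into a hitting distribution. We fix weights on the positions and add random noise to the input according to these weights. The algorithm can see through the noise only on a set of small weight. To be correct, it must nevertheless see every large set of additional mismatches. The following lemma removes the dependence on the weights.

**Lemma 4.1 (From weights to marginals).** Let $\theta\ge1$ and $\gamma>0$. Suppose that for every probability vector $w$ on $U$ there is a random set $R$ with these properties:

- $R$ is always contained in a union of $q$ allowed sets;
- $\mathbb E\,w(R)\le\theta q/a$;
- $\mathbb P(R\cap X\ne\emptyset)\ge\gamma$ for every $X$ of size $b$.

Then $\kappa(a,b)\le\theta q/\gamma$.

*Proof.* Partition $R$ into $q$ allowed sets, possibly empty, and let $F$ be a uniformly random part. Then $\mathbb E\,w(F)\le\theta/a$, and $F$ hits every $b$-element set with probability at least $\gamma/q$.

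The distributions on $\mathcal F$ with this hitting property form a compact convex set, and $\mathbb E\,w(F)$ is bilinear in the distribution and $w$. By the minimax theorem, one such distribution has all marginals at most $\theta/a$. Replace its sample by $\emptyset$ with probability $1-1/\theta$. ∎

### 4.1 Proof of Theorem 1.4(2) and Theorem 1.3(2)

Consider an algorithm with $q$ LB queries that solves $\mathrm{Gap}(a,b)$ under the promise that far inputs have $D\le2b$. Necessarily $q\ge1$. If $2b>N$, then $\kappa(a,b)<2$ and we are done. So assume $2b\le N$.

There are finitely many deterministic algorithms with $q$ queries, and ours is a mixture of them. A *transcript* $t$ consists of the chosen deterministic algorithm and its $q$ answers. We write $h$ for Hellinger distance, normalized as in Appendix A.

**Description of the arrays.** Fix a probability vector $w$. Let $K=\{x:aw(x)>50\}$, so that $|K|\le a/50$. Put
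$$\rho_x=aw(x)/100\quad(x\notin K),\qquad\rho_x=0\quad(x\in K).$$
Then $\rho_x\le1/2$. Let $\xi,\eta\in\{0,1\}^U$ have mutually independent coordinates, with $\mathbb P(\xi_x=1)=\mathbb P(\eta_x=1)=\rho_x$.

For $c,c'\in\{0,1\}^U$, let $P_{c,c'}$ be the law of the transcript on
$$\mathbf A=c\oplus\xi,\qquad\mathbf B=c'\oplus\eta.$$
Each query concerns one array, and $\xi$ and $\eta$ are independent. Hence
$$P_{c,c'}(t)=f_t(c)\,g_t(c')\tag{2}$$
for nonnegative functions $f_t,g_t$. These functions depend only on the coordinates in the $q$ sets queried in $t$.

**Description of the set $R$.** Below, $\mathbb E_c$ denotes the average over uniform $c$, and $c^S=c\oplus\mathbf 1_S$. Put $\psi_t(c)=P_{c,c}(t)$ and $m_t=\mathbb E_c\psi_t(c)$. The numbers $m_t$ form a probability distribution. For $m_t>0$, define
$$\ell_t(S)=\frac1{2m_t}\,\mathbb E_c\Big(\sqrt{\psi_t(c)}-\sqrt{\psi_t(c^S)}\Big)^2.$$
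This number lies in $[0,1]$, and
$$\sum_tm_t\,\ell_t(S)=\mathbb E_c\,h^2(P_{c,c},P_{c^S,c^S}).\tag{3}$$

For any real function $\phi$ on the cube, Parseval's identity gives
$$\mathbb E_c\big(\phi(c)-\phi(c^S)\big)^2=4\sum_{W:\ |W\cap S|\text{ odd}}\widehat\phi(W)^2\le\sum_{x\in S}4\sum_{W\ni x}\widehat\phi(W)^2.$$
Applying this to $\sqrt{\psi_t}$, and writing $\ell_t(x)$ for $\ell_t(\{x\})$, we obtain
$$\ell_t(S)\le\sum_{x\in S}\ell_t(x).\tag{4}$$

Draw $t$ with probability $m_t$. Then put each $x\notin K$ into $R$ independently with probability $\ell_t(x)$. By (2), $\ell_t(x)=0$ outside the sets queried in $t$. So $R$ is contained in a union of $q$ allowed sets.

**Claim 4.2.** If $|X|=2b$, then $\mathbb P(R\cap X\ne\emptyset)\ge1/64$.

*Proof.* Since $b\ge2a$, we can choose $S\subseteq X\setminus K$ with $|S|=a+b$. The expected total number of ones in $\xi$ and $\eta$ is at most $a/50$. With probability at least $0.98$, this number is at most $a$. On that event, the pair $(c,c)$ produces a near input, and the pair $(c,c^S)$ produces an input with $b\le D\le b+2a\le2b$.

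The algorithm therefore answers near with probability at least $0.65$ under $P_{c,c}$, and at most $0.35$ under $P_{c,c^S}$. By Fact A.2,
$$h^2(P_{c,c},P_{c,c^S})\ge1/32\qquad\text{for every }c.\tag{5}$$

Write $c'=c^S$. By (2) and the inequality of arithmetic and geometric means,
$$\sqrt{P_{c,c}(t)P_{c,c'}(t)}+\sqrt{P_{c',c}(t)P_{c',c'}(t)}=\big(f_t(c)+f_t(c')\big)\sqrt{g_t(c)g_t(c')}\ge2\sqrt{P_{c,c}(t)P_{c',c'}(t)}.$$
Summing over $t$ gives the Pythagorean inequality of [BJKS04]:
$$h^2(P_{c,c},P_{c,c'})+h^2(P_{c',c},P_{c',c'})\le2h^2(P_{c,c},P_{c',c'}).$$
Both terms on the left are at least $1/32$, by (5) applied at $c$ and at $c'$. So (3) gives $\sum_tm_t\ell_t(S)\ge1/32$.

Finally, by (4),
$$\mathbb P(R\cap S\ne\emptyset\mid t)\ge1-\exp\Big(-\sum_{x\in S}\ell_t(x)\Big)\ge1-e^{-\ell_t(S)}\ge\ell_t(S)/2.$$
Average over $t$. ∎

**Claim 4.3.** $\mathbb E\,w(R)\le100q/a$.

*Proof.* Write $c^x$ for $c^{\{x\}}$. Fix $c$, and compute mutual information, in nats, for the experiment defining $P_{c,c}$.

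Fix $x$ with $\rho_x>0$. Let $Q_0$ and $Q_1$ be the laws of the transcript given $\eta_x=0$ and $\eta_x=1$. Then
$$P_{c,c}=(1-\rho_x)Q_0+\rho_xQ_1,\qquad P_{c,c^x}=\rho_xQ_0+(1-\rho_x)Q_1.$$
Since $\rho_x\le1/2$, the distribution $P_{c,c^x}$ is a convex combination of $P_{c,c}$ and $Q_1$. Fact A.2 yields
$$I(\eta_x;t)\ge\rho_x\,\mathrm{KL}(Q_1\|P_{c,c})\ge2\rho_x\,h^2(Q_1,P_{c,c})\ge2\rho_x\,h^2(P_{c,c^x},P_{c,c}).$$
In the same way, $I(\xi_x;t)\ge2\rho_xh^2(P_{c^x,c},P_{c,c})$.

The noise bits are independent of each other and of the algorithm's coins, and the transcript has $q$ answer bits. Hence
$$\sum_x\big(I(\xi_x;t)+I(\eta_x;t)\big)\le I(\xi,\eta;t)\le q.$$

The triangle inequality gives
$$h^2(P_{c,c},P_{c^x,c^x})\le2h^2(P_{c,c},P_{c,c^x})+2h^2(P_{c,c^x},P_{c^x,c^x}).$$
Average over $c$, substituting $c^x$ for $c$ in the last term. Together with (3) and the preceding bounds, this shows that
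$$\sum_x\rho_x\sum_tm_t\ell_t(x)\le q.$$
The claim follows because $w(x)=100\rho_x/a$ outside $K$. ∎

Lemma 4.1 now gives $\kappa(a,2b)\le6400q$. By Corollary 2.4(1), $q=\Omega(\kappa(a,b))$, which is Theorem 1.4(2). For Theorem 1.3(2), take $a=T$ and $b=2T$, and use $\kappa(T)\le8\kappa(T,2T)$ and Remark 1. ∎

### 4.2 Proof of Theorem 1.4(3)

Here an answer is a real number, so we cannot bound its information by counting bits. Let $\mathbf A=\mathbf 0$, and consider a Borel measurable algorithm making $q\ge1$ IP$_{\mathbb R}$ queries to $\mathbf B$.

A transcript consists of the coins and the answers $\alpha_1,\dots,\alpha_q$. It determines a matrix $V$ whose rows are the query vectors $\mathbf v_1,\dots,\mathbf v_q$. Let $V_x$ denote the column at position $x$. For $S\subseteq U$, put
$$R(V,S)=\{x:V_x\notin\operatorname{span}(V_y:y\in S)\}.$$
This set is disjoint from $S$ and is contained in the union of the supports of the queries.

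**Description of the arrays.** Let $P_{S,\sigma}$ be the law of the transcript when $\mathbf B$ has independent $\mathcal N(0,\sigma^2)$ entries on $S$ and zeros elsewhere. Fix a probability vector $w$. Draw $a$ independent positions from $w$, and let $S$ be the set they form. Draw a transcript from $P_{S,1}$, and put $R=R(V,S)$.

We use a standard property of Gaussian measurements. Write
$$\mathbf v_j=\sum_{i<j}\lambda_i\mathbf v_i+\mathbf u_j,$$
where $\mathbf u_j|_S$ is orthogonal to all $\mathbf v_i|_S$ with $i<j$, and put $s_j=\|\mathbf u_j|_S\|_2$. Under $P_{S,\sigma}$, conditionally on the past, $\alpha_j$ is normal with mean $\sum_{i<j}\lambda_i\alpha_i$ and variance $\sigma^2s_j^2$. This follows by induction from the independence of orthogonal components of a Gaussian vector. Adaptivity does not affect it, since $\mathbf v_j$ is determined by the past.

**Claim 4.4.** If $|X|=b$, then $\mathbb P(R\cap X\ne\emptyset)\ge1/3$.

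*Proof.* Fix $S$, and let $g$ be the Gaussian array on $S$. The input $g$ is near. For $\delta>0$, the input $g+\delta\mathbf 1_X$ almost surely has $b\le D\le a+b$. So the two transcript laws have total variation distance at least $1/3$.

Given the same past, the two conditional laws of $\alpha_j$ have variance $s_j^2$. Their means differ by $\delta e_j$, where $e_j=\langle\mathbf u_j,\mathbf 1_X\rangle$. Suppose that $s_j=0$ and $e_j\ne0$. Then $\mathbf u_j$ is a combination of rows of $V$ that vanishes on $S$ but not on $X$. This implies $R\cap X\ne\emptyset$.

Coupling the runs one answer at a time therefore gives
$$\frac13\le P_{S,1}(R\cap X\ne\emptyset)+\mathbb E\sum_{j:\,s_j>0}\min\{1,\delta|e_j|/s_j\},$$
where the expectation is under $P_{S,1}$. It tends to zero as $\delta\to0$, by bounded convergence. ∎

**Claim 4.5.** $\mathbb E\,w(R)\le3q\ln(N+1)/a$.

*Proof.* Fix $S$. For a transcript, let $I=\{j:s_j>0\}$ and $r=|I|$. Thus $r$ is the rank of the columns of $V$ in $S$. Choose an $r$-element set $C(V,S)\subseteq S$ that maximizes $|\det V_{I,C}|$, breaking ties by a fixed rule.

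For $C\subseteq S$, let $\mathcal E_C$ be the event $C(V,S)=C$. We first show that every event $\mathcal E\subseteq\mathcal E_C$ satisfies
$$P_{S,1}(\mathcal E)\le N^qP_{C,N}(\mathcal E).\tag{6}$$

On $\mathcal E_C$, the columns in $C$ and in $S$ have the same span. The rows restricted to $C$ and to $S$ therefore satisfy the same linear relations. So the set $I$ is the same for both laws, and answers outside $I$ are determined from earlier answers by the same relations.

Fix the coins and $I$, and parametrize these transcripts by $\alpha_I$. Multiplying the conditional densities shows that the two densities at $\alpha_I$ are those of centered Gaussians with covariance matrices $\Sigma_S$ and $N^2\Sigma_C$. Here
$$\Sigma_S=V_{I,S}V_{I,S}^{\mathsf T},\qquad\Sigma_C=V_{I,C}V_{I,C}^{\mathsf T},$$
evaluated at the transcript in question. If $r=0$, both densities are $1$.

By Cramer's rule and the choice of $C$, we have $V_{I,S}=V_{I,C}W$, where $W$ contains an identity submatrix and has entries in $[-1,1]$. Hence $\mathrm{Id}\preceq WW^{\mathsf T}\preceq N^2\,\mathrm{Id}$, and so
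$$\Sigma_C\preceq\Sigma_S\preceq N^2\Sigma_C.$$
The exponential factor in the first density is thus at most that in the second. The ratio of the normalizing factors is at most $N^r\le N^q$. This proves (6).

On $\mathcal E_C$, the set $R(V,S)$ equals $R(V,C)$ and avoids $S$. For $z\ge0$, inequality (6) gives
$$P_{S,1}\big(w(R)\ge z\big)\le N^q\sum_{C\subseteq U,\ |C|\le q}P_{C,N}\big(w(R(V,C))\ge z\text{ and }S\cap R(V,C)=\emptyset\big).$$
The laws on the right do not depend on $S$. The random set $S$ avoids any fixed set of weight at least $z$ with probability at most $e^{-az}$. There are at most $(N+1)^q$ choices of $C$. Averaging over $S$ yields
$$\mathbb P(w(R)\ge z)\le(N+1)^{2q}e^{-az}.$$
Integrating this tail bound gives $\mathbb E\,w(R)\le(2q\ln(N+1)+1)/a$, which implies the claim. ∎

Lemma 4.1 now gives $\kappa(a,b)\le9q\ln(N+1)$. ∎

## 5 Evaluating the thin hitting number

### 5.1 Proof of Theorem 1.5

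**Bounded overlap.** The lower bound on $\kappa(D)$ is immediate. For the upper bound, put $\tau=\kappa(1,D)$. Apply Lemma 2.3 with $a=1$ and $b=D$, and enlarge each sampled set to a window. This gives probabilities $\mu_W$ on windows such that
$$\sum_{W:\,W\cap Y\ne\emptyset}\mu_W\ge\frac{|Y|}{4\tau D}\qquad\text{whenever }|Y|\le D.\tag{7}$$

Draw $W$ with probability $\mu_W$. Keep each of its positions independently with probability $\min\{1,1/(\Delta D\mu_W)\}$. All marginals are at most $1/D$. Since $1-e^{-y}\ge\frac12\min\{1,y\}$, a set $X$ of size $D$ is hit with probability at least
$$\frac12\sum_W\min\Big\{\mu_W,\frac{|W\cap X|}{\Delta D}\Big\}.$$

Call $W$ *light* if $|W\cap X|\le\Delta D\mu_W$. If the light windows cover at least half of $X$, the sum is at least $1/(2\Delta)$. Otherwise, apply (7) to the uncovered part of $X$. It meets no light window, so the sum is at least $1/(8\tau)$. This proves part 1.

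**Tensors.** Let $\Lambda$ be the max-min expression in the theorem. Since $\Delta\le2^k$, it suffices to show that $2^{-k}\Lambda\le\kappa(1,D)\le2^k\Lambda$.

The box theorem of Bollobás and Thomason [BT95] states that, for every body in $\mathbb R^k$, there is an axis-parallel box of the same volume whose projection on each coordinate subspace is no larger than that of the body.

Let $|X|=D$, and let $X_J$ be its projection on the coordinates in $J$. Apply the box theorem to the union of unit cubes at the points of $X$. We obtain numbers $d_i$ with $\prod_id_i=D$ and $\prod_{i\in J}d_i\le|X_J|$ for all $J$. The cases $J=\{i\}$ and $J=[k]\setminus\{i\}$ show that $1\le d_i\le n$.

Some $J\in\mathcal J$ therefore has $|X_J|/n^{|J|}\ge1/\Lambda$. A uniformly random slice, of a uniformly random type in $\mathcal J$, meets $X$ with probability at least $2^{-k}/\Lambda$.

Conversely, let $d$ attain the maximum. Take a product of independent uniformly random subsets of $[n]$, of sizes $\lceil d_1\rceil,\dots,\lceil d_k\rceil$. It has at least $D$ points. It meets a fixed slice of type $J\in\mathcal J$ with probability $\prod_{i\in J}\lceil d_i\rceil/n\le2^k/\Lambda$. So $\kappa(1,D)\ge2^{-k}\Lambda$. ∎

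### 5.2 Proof of Theorem 1.6

**A polynomial.** We recall the construction behind [KLS96, BCWZ99]. Put $r=\lfloor\beta m\rfloor$ and $s=\lfloor m/8\rfloor$, for a small constant $\beta\in(0,1/8)$. With $\mathsf T_s$ the Chebyshev polynomial of degree $s$, define
$$P(y)=\prod_{j=1}^r\Big(1-\frac yj\Big)\cdot\frac{\mathsf T_s\big(\frac{m+r-2y}{m-r}\big)}{\mathsf T_s\big(\frac{m+r}{m-r}\big)}.$$
This polynomial has degree at most $m/4$, satisfies $P(0)=1$, and vanishes at $1,\dots,r$. For integers $r<y\le m$, the bound $\mathsf T_s(1+z)\ge\frac12(1+\sqrt{2z})^s$ gives
$$|P(y)|\le2(em/r)^r\big(1+2\sqrt{r/m}\big)^{-s}.$$

For small enough $\beta$, we have $\beta\ln(e/\beta)<\frac18\ln(1+2\sqrt\beta)$. So there is a constant $c\in(0,1/2)$ such that, for large $m$,
$$|P(y)|\le2^{-k}\quad\text{for }y=1,\dots,m,\qquad\text{where }k=\lfloor cm\rfloor.$$
Put $\zeta=2^{-k}$ and $T=\zeta N$.

**Estimation with one array known.** Let $\mathsf H$ be the adjacency operator of the cube, and let $\mathsf K=P((m\,\mathrm{Id}-\mathsf H)/2)$. The operator $\mathsf K$ multiplies a Fourier character of degree $y$ by $P(y)$. For $X=\mathrm{NEQ}$, $\delta=|X|/N$ and uniform $u\in U$, Parseval's identity gives
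$$\mathbb E_u\big((\mathsf K\mathbf 1_X)(u)-\delta\big)^2\le\zeta^2\delta.\tag{8}$$

Since $\deg P\le m/4$, the value $(\mathsf K\mathbf 1_X)(u)$ is a fixed linear combination of the numbers of mismatches on the spheres about $u$ of radii at most $m/4$. Suppose that the arrays are binary and $\mathbf A$ is known. Each such number is found with two IP queries to $\mathbf B$, by splitting the sphere according to the value of $\mathbf A$.

By (8) and Chebyshev's inequality, comparing $(\mathsf K\mathbf 1_X)(u)$ with $3\zeta/2$ distinguishes $\delta\le\zeta$ from $\delta\ge2\zeta$ with error probability at most $8\zeta$. This proves part 3.

**Detection.** If $|X|\ge T$, then (8) shows that $(\mathsf K\mathbf 1_X)(u)\ne0$ with probability at least $1-\zeta$. In that case the window centered at $u$ meets $X$. Observation 2.2 proves part 2.

**Estimation with both arrays unknown.** Choose a uniformly random $k$-element set $J\subseteq[m]$ and an independent uniform $z\in\{0,1\}^J$. The subcube $X=\{y:y|_J=z\}$ has size $T$. Fix an allowed set $F$, contained in the window centered at $u$.

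Let $\mathcal E$ be the event that $z$ and $u|_J$ differ in fewer than $3k/8$ coordinates. By Fact A.1, $\mathbb P(\mathcal E)\le e^{-k/32}$.

Now let $y\in F$. If $y\in X$ and $\mathcal E$ fails, then $y$ and $u$ differ in at least $3k/8$ coordinates of $J$. They differ in at most a quarter of all coordinates, so this has probability at most $e^{-k/32}$ over $J$. Given $J$, the event $y\in X$ has probability $2^{-k}$. Consequently,
$$\mathbb P(F\cap X\ne\emptyset)\le e^{-k/32}\big(1+2^{-k}|F|\big).$$

A random $F$ with marginals at most $1/T$ has $\mathbb E|F|\le2^k$. So it hits some subcube $X$ with probability at most $2e^{-k/32}$. Thus $\kappa(T)\ge\frac12e^{k/32}=N^{\Omega(1)}$, and Theorem 1.3(2) proves part 1. ∎

## 6 Conclusion

For every family of windows, the thin hitting number determines the query complexity of distance estimation up to polylogarithmic factors. This covers linear queries to real arrays, and arbitrary one-bit local queries to two unknown binary arrays. Our lower bounds concern gaps of a factor at least two, and we do not claim that the factor $\epsilon^{-3}$ is optimal.

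**Open problem.** Theorem 1.6 shows that $\kappa$ does not describe binary arrays when one of them is known, because exact counts can then be combined with cancellation. Which parameter of the windows gives the IP query complexity in that case?

## A Probability results

**Fact A.1.**

1. A binomial variable $Z$ satisfies $\mathbb P(Z\le\mathbb EZ/2)\le e^{-\mathbb EZ/8}$ (Chernoff's bound).
2. If the mean of a binomial variable is an integer, then it is also a median [KB80].
3. If $Z$ is the sum of $k$ samples from a population of zeros and ones, drawn with or without replacement, then each of $\mathbb P(Z\ge\mathbb EZ+\lambda k)$ and $\mathbb P(Z\le\mathbb EZ-\lambda k)$ is at most $e^{-2\lambda^2k}$ for $\lambda\ge0$ [Hoe63].

**Fact A.2 (see, for example, [BJKS04]).** For distributions $P,Q$ on a finite set, let
$$h^2(P,Q)=\frac12\sum_t\big(\sqrt{P(t)}-\sqrt{Q(t)}\big)^2=1-\sum_t\sqrt{P(t)Q(t)}.$$
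Then $h$ is a metric, and $h^2$ is convex in each argument. The total variation distance is at most $\sqrt2\,h(P,Q)$. With natural logarithms, $\mathrm{KL}(P\|Q)\ge2h^2(P,Q)$.

If $Z_1,\dots,Z_r$ are independent, then $\sum_iI(Z_i;Y)\le I(Z_1,\dots,Z_r;Y)$ for every random variable $Y$.
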